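# Sharp rates for the coefficient distribution in dynamic random coefficient models

Claude

*Autonomous unpublished manuscript*

## Abstract

I determine how much a panel of length $T$ reveals about the distribution of individual-specific coefficients when regressors are predetermined and errors are restricted only by a conditional mean. Under regularity conditions on the true data generating process, the sharp identified set lies between two classical moment problems, both of order proportional to $T$. The sharp bounds on the CDF and the quantiles have width of exact order $1/T$. This order holds at every regular data generating process, including the heterogeneous AR(1) model with Gaussian shocks, and an explicit recursion attains it. With $N$ individuals and a coefficient density of smoothness $s\ge0$, the minimax rate for the CDF is $N^{-1/2}+\{T\min(T,\log N)\}^{-(s+1)/2}$. No model for the errors or the feedback is needed to attain this rate.

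## 1 Introduction

Standard dynamic panel models give each individual its own intercept (Arellano and Bond, 1991). Many economic questions also involve individual slopes, and concern their distribution. Examples are the share of households with highly persistent earnings and the median response to a policy. A leading specification is

$$Y_{it}=\gamma_i+\rho_iY_{i,t-1}+\varepsilon_{it},\qquad E(\varepsilon_{it}\mid\gamma_i,\rho_i,Y_{i0},\dots,Y_{i,t-1})=0.\tag{1}$$

Chamberlain (2022) showed that feedback from outcomes to regressors can destroy point identification even of the mean slope. Lee (2026) showed that such models remain informative, and derived bounds on the mean, variance and CDF of the coefficients. His sharp characterization is an optimization over functions of the entire history. He computes it for the mean in a discrete example with $T\le5$. For the CDF he uses outer bounds, and every upper confidence limit reported in his application is at least $0.996$. This leaves open how much information about the distribution the model contains.

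This paper answers that question up to constants. Observing $T$ periods is comparable to knowing the moments of the coefficients up to an order proportional to $T$. I proceed in three steps.

First, I construct a recursion that determines all moments of order up to $cT$ with exponentially small error. It uses only the conditional mean restriction and makes one pass through each time series.

Second, I show that moments of order beyond $CT$ can be altered without any change in the law of the data. The two results bound the width of the sharp identified set, from both sides, for the expectation of every bounded function of the coefficients. For the CDF and the quantiles the width has order $1/T$, although an individual coefficient can be estimated only at rate $T^{-1/2}$.

Third, I account for sampling error. With $N$ individuals, the usable order of moments becomes $\min(T,\sqrt{T\log N})$. This gives the minimax rate for the CDF and the panel length required for root-$N$ estimation.

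Earlier work obtains point identification of distributional features under further restrictions. Arellano and Bonhomme (2012) and Botosaru and Powell (2026) do not allow a random coefficient on the lagged outcome. Pesaran and Yang (2024) use stationarity and restrictions on error variances, Song, Lee and Ng (2026) use a Gaussian likelihood, and Tang and Yu (2026) use covariates that are conditionally independent of the unobservables. Bonhomme (2025) surveys models with feedback. For growing $T$, Chernozhukov et al. (2013) give shrinkage rates for bounds on average and quantile effects of discrete regressors. Okui and Yanagi (2019) and Jochmans and Weidner (2024) study distributions of individual estimates. The bias of order $1/T$ in the latter paper relies on a smooth coefficient distribution. It does not bound the identified set, whose members need not be smooth.

The closest precedent for my rates is the binomial mixture. There, Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtain the Wasserstein rates $1/T$ and $(T\log N)^{-1/2}$. Moment problems also arise in panel logit models (Davezies, D'Haultfœuille and Laage, 2021; Dobronyi, Gu and Kim, 2021). In these settings a known likelihood supplies the polynomial structure. Here the likelihood is unknown and outcomes may be continuous, so that structure has to be constructed.

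Section 2 gives the model. Sections 3 and 4 study identification, Section 5 studies estimation, and Section 6 applies the results to a Gaussian earnings process. Section 7 concludes. Proofs are in the Appendix.

## 2 Model and motivating examples

I omit the individual index. The model is

$$Y_t=R_t'B+\varepsilon_t,\qquad E(\varepsilon_t\mid B,H_t)=0,\qquad t=1,\dots,T.\tag{2}$$

The history $H_t$ contains the initial conditions, the whole path of any strictly exogenous regressors, and $(R_1,\dots,R_t,Y_1,\dots,Y_{t-1})$. When the lagged outcome is a regressor, this is Lee's model. The variables $Y_t$ and $R_t$ are integrable. As in Lee's analysis of the CDF, the parameter space is compact. I take it to be a known rectangle $\mathcal B\subset\mathbb R^d$ with nonempty interior and diameter $\Delta$.

Let $W=(H_T,Y_T)$ be the data. A *structure* is a joint law of $(B,W)$ satisfying (2). Write $P$ for the true structure, $\mu_0$ for its law of $B$, and $P_b$ for its law of $W$ given $B=b$. The sharp identified set is

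$$\mathcal I_T=\{\text{laws of }B\text{ under structures that have the same law of }W\text{ as }P\}.$$

The assumptions below concern only $P$. The competing structures are restricted only by (2) and $B\in\mathcal B$.

Let $(x_t,y_t,u_t)=(R_t,Y_t,\varepsilon_t)/\max(1,|R_t|)$, so that $y_t=x_t'B+u_t$ and $|x_t|\le1$. The constants $\bar\sigma$, $K\ge1$ and $L$ below do not depend on $T$.

**Assumption 1.** $E(u_t^2\mid B,H_t)\le\bar\sigma^2$.

Divide time into blocks of $L$ periods, and let $\lambda_k$ be the smallest eigenvalue of

$$E\Big(\sum_{t=(k-1)L+1}^{kL}x_tx_t'\ \Big|\ B,H_{(k-1)L+1}\Big).$$

**Assumption 2.** For every $n$ consecutive blocks, $E\exp(-\sum_k\lambda_k)\le K e^{-n/K}$, where the sum is over those blocks.

This is a no-multicollinearity condition. It holds if $\lambda_k$ is bounded away from zero, and it also allows occasional uninformative blocks.

**Assumption 3.** On some fixed open cube $\mathcal C\subset\mathcal B$, $\mu_0$ is at least $1/K$ times Lebesgue measure.

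The next assumption is used only for lower bounds.

**Assumption 4.** The data can be listed as $W_1,\dots,W_J$ with $J\le KT$, where each $Y_t$ is one entry and its predecessors generate $H_t$. Given $B=b$ and its predecessors, $W_j$ has a density $p_j$ with respect to a probability kernel $\nu_j$ that does not depend on $b$. The density is at least $1/K$ and is twice continuously differentiable in $b\in\mathcal B$. The density and these derivatives are bounded by $K$. The mean restriction in (2) holds at every $b\in\mathcal B$.

**Example 1 (Autoregression).** Consider (1) with $Y_t\in[-1,1]$, $Y_0$ independent of $B$, and $\max_{\mathcal B}(|\gamma|+|\rho|)<1$. Let the conditional density of $Y_t$ be proportional to $e^{\tau y}q_t(y\mid H_t)$. Here $q_t$ is uniformly bounded above and away from zero, and $\tau$ is chosen to give the required mean. Assumptions 1, 2 and 4 hold with $L=2$. Section 6 treats Gaussian errors.

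**Example 2 (Treatment with feedback).** Let $R_t=(1,X_t)'$ with $X_t$ binary. Treatment may depend in any way on $B$ and the past. If its conditional probability is bounded away from zero and one, Assumption 2 holds with $L=2$.

Throughout, $v$ is a unit vector, $\theta=v'B$, and $F$ is the true CDF of $\theta$. Positive constants $c$ and $C$ may change from line to line. They never depend on $T$ or $N$.

## 3 Identification of the moments

Choose a starting date $t_0$, a center $\hat b\in\mathcal B$ determined by $H_{t_0+1}$, and a step size $\eta\in(0,1]$. Let $m$ be a function with expansion

$$m(v'\hat b+\sqrt\eta\,z)=\sum_{j\ge0}m_jz^j.$$

Start from $f_{t_0}=m_0$ and $a_{t_0,j}=m_jv$ for $j\ge1$. For $t>t_0$, put $r_t=(y_t-x_t'\hat b)/\sqrt\eta$ and $w_{t,j}=x_t'a_{t-1,j}$, and update

$$f_t=f_{t-1}+\eta w_{t,1}r_t,\qquad a_{t,j}=a_{t-1,j}-\eta w_{t,j}x_t+\eta w_{t,j+1}r_tv.\tag{3}$$

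All of these quantities are functions of the data.

For $b\in\mathcal B$, write $\xi=(b-\hat b)/\sqrt\eta$ and $z=v'\xi$. Step $t$ increases $f_t+\sum_j(a_{t,j}'\xi)z^{j-1}$ by $\eta(r_t-x_t'\xi)\sum_jw_{t,j}z^{j-1}$. Summing over $t$ gives

$$m(v'b)+\sqrt\eta\sum_{t>t_0}\Big(\sum_{j\ge1}w_{t,j}z^{j-1}\Big)(y_t-x_t'b)=f_T+\sum_{j\ge1}(a_{T,j}'\xi)z^{j-1}.\tag{4}$$

The left side is a Lagrangian of the kind in Lee's dual problem, with explicit multipliers that depend on $b$ and $H_t$. The right side is a statistic plus a remainder. For a constant $\Lambda$, define

$$\|a_t\|^2=\sum_{j\ge1}\Lambda^{2j}|a_{t,j}|^2.$$

If $\|a_{t_0}\|<\infty$ and $|\xi|\le\Lambda/2$, the series in (4) converge absolutely. The remainder is then at most $\|a_T\|$ in absolute value, by the Cauchy–Schwarz inequality.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Take $t_0=0$, $\eta=1$, any fixed $\hat b\in\mathcal B$, and a sufficiently large constant $\Lambda$. For every unit vector $v$, polynomial $m$ and $\mu\in\mathcal I_T$,*

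$$\Big|\int m(v'b)\,d\mu-E(f_T)\Big|\le E\|a_T\|\le C\|a_0\|e^{-cT}.$$

The $k$th moment is therefore determined to within $C^ke^{-cT}$. The computation takes $O(dkT)$ operations per individual.

For linear $m$, (3) is essentially the decorrelation recursion that Deshpande et al. (2018) use for a single adaptively collected sample. Assumption 2 is in the spirit of the excitation condition of Guo (1994). The new element is the last term of (3), through which each degree passes its remainder to the degree below. Every degree then uses the whole panel, which is what allows $k$ to be proportional to $T$.

## 4 Identification of the general parameters

### 4.1 Comparison with the moment problem

Let $\mathcal M_n$ be the set of probability measures on $\mathcal B$ that share with $\mu_0$ all moments of total degree at most $n$. For a set $\mathcal A$ of probability measures, let $D(m;\mathcal A)$ be the diameter of $\{\int m\,d\mu:\mu\in\mathcal A\}$. Write $\|\cdot\|_{TV}$ for the total mass of the variation of a measure.

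**Theorem 2.**

*(a) Under Assumptions 1–3, every $\mu\in\mathcal I_T$ satisfies $\|\mu-\mu'\|_{TV}\le Ce^{-cT}$ for some $\mu'\in\mathcal M_{cT}$.*

*(b) Under Assumption 4, there is a constant $\kappa>0$ such that $(1-\kappa)\mu_0+\kappa\mu\in\mathcal I_T$ for every $\mu\in\mathcal M_{CT}$.*

*Hence, under Assumptions 1–4, every bounded measurable $m$ on $\mathcal B$ satisfies*

$$\kappa\,D(m;\mathcal M_{CT})\ \le\ D(m;\mathcal I_T)\ \le\ D(m;\mathcal M_{cT})+Ce^{-cT}\sup|m|.\tag{5}$$

The error distribution and the feedback process enter (5) only through constants. Part (b) holds even if the true errors belong to a parametric family under which $\mu_0$ would be point-identified.

To explain (b), call a signed measure $M$ on the data space *admissible at $b$* if it has mass one and $\int\psi(H_t)(Y_t-R_t'b)\,dM=0$ for every $t$ and bounded measurable $\psi$.

**Lemma 1.** *Under Assumption 4, there are measures $M_b$, $b\in\mathcal B$, and a constant $\kappa\in(0,1/2]$ such that:*

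*(i) $M_b$ is admissible at $b$, and $|M_b|\le P_b/(2\kappa)$;*

*(ii) $b\mapsto M_b$ is a polynomial of degree at most $CT$ whose coefficients are finite signed measures;*

*(iii) for every $n\ge1$, some such polynomial $M_b^{(n)}$ of degree at most $n$ satisfies $\sup_b\|M_b-M_b^{(n)}\|_{TV}\le CT^de^{-cn^2/T}$;*

*(iv) $M_b\ge0$.*

Thus a fraction of the population can be regarded as having a polynomial likelihood, and this fraction does not shrink with $T$. The data on those individuals depend on their coefficient distribution only through its moments of order at most $CT$.

### 4.2 Examples: the variance, the CDF and the quantiles

The identified set for the variance has exponentially small width by Theorem 1. More generally, $D(m;\mathcal M_n)$ is at most twice the error of the best uniform approximation to $m$ of degree $n$. So (5) gives exponential shrinkage for functions analytic near $\mathcal B$, and width $O(1/T)$ for Lipschitz functions.

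For the CDF at $\theta_0$, take polynomials with $m_-\le\mathbf 1(\cdot\le\theta_0)\le m_+$ on $v'\mathcal B$. Run (3) on each as in Theorem 1, and mark the outputs by $-$ and $+$. The identified set for $F(\theta_0)$ is contained in

$$\big[\,E(f_T^-)-E\|a_T^-\|,\ \ E(f_T^+)+E\|a_T^+\|\,\big].\tag{6}$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $\theta$ has a density bounded by $K$.*

*(a) For every $\theta_0$, there are polynomials $m_\pm$ for which (6) has width at most $C/T$. They depend on $P$ only through the constants in the assumptions.*

*(b) Suppose also that Assumptions 3 and 4 hold, and fix $\theta_0\in v'\mathcal C$. For every $T$, the sharp identified set for $F(\theta_0)$ has width between $c/T$ and $C/T$. The same holds for the quantile of $\theta$ at level $F(\theta_0)$.*

The explicit bounds (6) are therefore within a constant factor of the sharp width. The alternative structure used in (b) has density between $1/2$ and $3/2$ with respect to $P$. Restricting attention to such nearby structures would not change the rate.

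## 5 Estimation and inference

Suppose that $N\ge3$ independent copies of $W$ are observed. Fix $\theta_0$ and $s\ge0$.

**Assumption 5.** (i) $E(\exp(u_t^2/\bar\sigma^2)\mid B,H_t)\le2$. (ii) The density of $\theta$ is bounded by $K$, and some polynomial $p$ satisfies $|F(\theta_0+x)-p(x)|\le K|x|^{s+1}$ for all $x$.

Part (i) implies Assumption 1. For $s=0$, part (ii) requires only a bounded density. For $s>0$, it holds if the density is also Hölder of order $s$ near $\theta_0$.

Let $\hat b$ be the individual least squares estimator over $\mathcal B$, computed from $(x_t,y_t)$ in the first half of the panel. As in kernel deconvolution (Fan, 1991), I use a kernel with compactly supported Fourier transform. Let $\mathcal K$ be real and even, with a Fourier transform that is smooth, vanishes outside $[-1,1]$, and equals one near zero. For constants $A$ and $\alpha$, set

$$\eta=\min\Big(1,\frac{A\log N}{T}\Big),\qquad\omega=\alpha T\sqrt\eta,\qquad m(\theta)=\int_{-\infty}^{\omega(\theta_0-\theta)}\mathcal K(x)\,dx.$$

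Run (3) on the second half of the panel, and let $\hat F$ be the average of $f_T$ across individuals. Only $m_0,\dots,m_T$ can affect $f_T$, so the computation is finite.

Let $F_N=N^{-1}\sum_i\mathbf 1(\theta_i\le\theta_0)$ be the infeasible estimator that observes the coefficients, and put

$$n_*=\min\big(T,\sqrt{T\log N}\big).$$

**Theorem 4.** *Suppose that Assumptions 2 and 5 hold.*

*(a) Let $\epsilon=1/(33(s+1))$. There are $A$, $\alpha$ and $C$, depending only on $\mathcal B$, $\mathcal K$, $s$ and the constants in the assumptions, such that*

$$E(\hat F-F_N)^2\le C\big(n_*^{-2(s+1)}+N^{-1-\epsilon}\big).$$

*In particular, the root mean squared error of $\hat F$ is at most $C(N^{-1/2}+n_*^{-(s+1)})$.*

*(b) Suppose also that Assumptions 3 and 4 hold and that $\theta_0\in v'\mathcal C$. Let $\mathcal U$ be the set of structures $Q$ with $1/2\le dQ/dP\le3/2$ that satisfy Assumption 5(ii) with constant $2K$. Part (a) holds uniformly over $\mathcal U$. Writing $F_Q$ for the CDF of $\theta$ under $Q$, every estimator $\tilde F$ satisfies*

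$$\sup_{Q\in\mathcal U}Q^N\Big(|\tilde F-F_Q(\theta_0)|\ge c\big(N^{-1/2}+n_*^{-(s+1)}\big)\Big)\ge\frac14.$$

Root-$N$ estimation is therefore possible if and only if $(T\log N)^{s+1}/N$ is bounded away from zero. Suppose that this ratio diverges and $0<F(\theta_0)<1$. Then $\hat F-F_N=o_p(N^{-1/2})$, so the usual interval $\hat F\pm1.96\{\hat F(1-\hat F)/N\}^{1/2}$ has asymptotic coverage of 95%.

For comparison, the bias corrections of Jochmans and Weidner (2024) require $N/T^4\to0$ and at least three derivatives. At $s=3$, Theorem 4 requires $N/(T\log N)^4\to0$ and shows that this order cannot be improved. Part (a) does not require the error distribution to vary smoothly with $B$.

## 6 Application to lifecycle earnings dynamics

Model (1) is Lee's restricted income profile specification with heterogeneous persistence. Suppose that the data come from

$$Y_t=\gamma+\rho Y_{t-1}+\sigma\zeta_t,\tag{7}$$

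where the $\zeta_t$ are independent standard normal variables, independent of $(\gamma,\rho,\sigma,Y_0)$. The econometrician imposes only (1). Assumption 4 fails here because likelihood ratios are unbounded, but the rates are unchanged.

**Proposition 1.** *In (7), suppose that:*

- *$\mu_0$ satisfies Assumption 3 and is supported in a compact rectangle $\mathcal B_0\subset\mathcal B$ on which $|\rho|<1$;*
- *$\sigma$ lies in a compact subset of $(0,\infty)$, and $E\exp(cY_0^2)<\infty$ for some $c>0$;*
- *the laws of $(\sigma,Y_0)$ given $B=b$, for $b\in\mathcal B_0$, are all bounded below by one nonzero measure.*

*Then Assumptions 1, 2 and 5(i) hold. Theorems 3(b) and 4(b) remain valid without Assumption 4, and so does Theorem 2(b) for $\mu\le2\mu_0$.*

The last condition holds, for example, if $\sigma$ is independent of $B$ and $Y_0$ is drawn from the stationary distribution. The parameter space may include unit roots, as does Lee's choice $[-3,3]\times[0,1]$. If persistence has a bounded density, the share of households below an interior threshold is identified to exact order $1/T$.

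## 7 Conclusion

Under a conditional mean restriction, a dynamic panel reveals the coefficient distribution about as well as its moments of order proportional to $T$. This determines the order of the sharp bounds on the CDF and the quantiles, and leads to a minimax estimator of the CDF.

I have not optimized the constants, and I make no numerical claim for a particular $T$. Assumption 2 is not designed for deterministic trends or for populations whose true autoregressive roots approach one. The rates in those cases are not settled here.

## Appendix: Proofs

In proving upper bounds I take $T$ to be a multiple of $2L$, by discarding fewer than $2L$ final periods. For $T<2L$ the bounds are trivial after enlarging $C$, with $\hat F=0$.

**Lemma A.1.** *Suppose that Assumptions 1 and 2 hold, $\Lambda\ge\max\{1,2(\Delta+\bar\sigma)\}$, $t_0\in\{0,T/2\}$, and $\|a_{t_0}\|$ is bounded. Let $g=4|B-\hat b|^2/\Lambda^2$. Then each $\|a_t\|$ is square integrable and, with $c$ and $C$ independent of $\Lambda$ and $\eta$,*

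$$E\|a_T\|\le C\big(E\|a_{t_0}\|^2\big)^{1/2}\big(Ee^{2Tg}\big)^{1/4}e^{-c\eta T},\tag{8}$$

$$E(f_T-f_{t_0})^2\le E\big(e^{2Tg}\|a_{t_0}\|^2\big).\tag{9}$$

*Proof.* Write $E_t=E(\cdot\mid B,H_t)$ and $\xi=(B-\hat b)/\sqrt\eta$. Let $V_t=\|a_t\|^2$ and $D_t=\sum_j\Lambda^{2j}w_{t,j}^2$. Note that $g\le1$. Since $r_t=x_t'\xi+u_t/\sqrt\eta$,

$$|E_tr_t|\le|\xi|,\qquad\eta E_tr_t^2\le\Delta^2+\bar\sigma^2\le\Lambda^2/4.$$

*Step 1: one period.* The sequence $(a_{t-1,j}-\eta w_{t,j}x_t)_j$ has squared norm at most $V_{t-1}-\eta D_t$. The shifted sequence $(w_{t,j+1}v)_j$ has squared norm at most $D_t/\Lambda^2$. Both are determined by $H_t$. Therefore

$$E_tV_t\le V_{t-1}-\eta D_t+\frac{2\eta|\xi|}{\Lambda}\sqrt{V_{t-1}D_t}+\frac\eta4D_t\le(1+g)V_{t-1}-\frac\eta2D_t,\tag{10}$$

because the cross term is at most $\eta D_t/4+gV_{t-1}$. This also gives square integrability. The same bounds show that $E_t\|a_t-a_{t-1}\|^2\le3D_t$.

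*Step 2: one block.* Let block $k$ consist of periods $q+1,\dots,q+L$. For $t$ in this block,

$$\Big(\sum_j\Lambda^{2j}(x_t'a_{q,j})^2\Big)^{1/2}\le\sqrt{D_t}+\sum_{l=q+1}^{t-1}\|a_l-a_{l-1}\|.$$

The right side has at most $L$ terms. Square, sum over the block and apply $E_{q+1}$. By the definition of $\lambda_k$,

$$\lambda_kV_q\le4L^2E_{q+1}\sum_{t=q+1}^{q+L}D_t.$$

Let $U_t=(1+g)^{-(t-t_0)}V_t$ and $c_0=2^{-L}/(8L^2)$. Summing (10) over the block after this discounting gives

$$E_{q+1}U_{q+L}\le(1-c_0\eta\lambda_k)U_q\le e^{-c_0\eta\lambda_k}U_q.$$

Let $S$ be the sum of $\lambda_k$ over blocks after $t_0$. Each $\lambda_k$ is determined by $B$ and the history at the start of its block, so iteration yields $E(V_Te^{-Tg}e^{c_0\eta S})\le EV_{t_0}$. By Hölder's inequality,

$$E\|a_T\|\le(EV_{t_0})^{1/2}(Ee^{2Tg})^{1/4}(Ee^{-2c_0\eta S})^{1/4}.$$

Jensen's inequality gives $Ee^{-2c_0\eta S}\le(Ee^{-S})^{2c_0\eta}$. Assumption 2 now proves (8).

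*Step 3: the statistic.* Summing the discounted form of (10) over all periods gives $\eta E_{t_0+1}\sum_tD_t\le2e^{Tg}V_{t_0}$. Also

$$f_T-f_{t_0}=\eta\sum_tw_{t,1}x_t'\xi+\sqrt\eta\sum_tw_{t,1}u_t,\qquad w_{t,1}^2\le D_t/\Lambda^2.$$

Apply Cauchy–Schwarz to the first sum and martingale orthogonality to the second. Then

$$E_{t_0+1}(f_T-f_{t_0})^2\le\frac{2(T|B-\hat b|^2+\bar\sigma^2)}{\Lambda^2}\,\eta E_{t_0+1}\sum_tD_t\le(1+Tg)e^{Tg}V_{t_0}.$$

This proves (9). $\square$

**Proof of Theorem 1.** Let $Q$ be a structure with the true law of $W$. Since $|\xi|\le\Delta\le\Lambda/2$, the remainder in (4) is at most $\|a_T\|$ in absolute value for all $b\in\mathcal B$.

The multiplier at date $t$ is a function of $(B,H_t)$ bounded by $2\|a_{t-1}\|$. Both $\|a_{t-1}\|$ and $y_t$ are functions of $W$ that are square integrable under $P$, and hence under $Q$. So the sum over $t$ in (4), evaluated at $B$, has mean zero under $Q$. This proves the first inequality.

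The second follows from (8) for large $\Lambda$, since $(Ee^{2Tg})^{1/4}\le\exp(2T\Delta^2/\Lambda^2)$. $\square$

**Proof of Lemma 1.** Identify $\mathcal B$ with $[0,1]^d$ by an affine map. This preserves degrees, keeps conditional means affine in $b$, and changes distances by bounded factors.

*Step 1: local families.* For each $b_0\in\mathcal B$, I construct a measure-valued polynomial $z\mapsto M^{b_0}_z$ of degree at most $CT$. It will be admissible at each real $z=b\in\mathcal B$ and satisfy

$$|M_b^{b_0}|\le C_0e^{C_0T|b-b_0|^2}P_b,\qquad\|M_z^{b_0}\|_{TV}\le C_0e^{C_0T|z-b_0|^2}.\tag{11}$$

The second bound is for complex $z$ with $\max_l|z_l|\le2$.

Regard one density $p=p_j$ as a function of $b$. Let $\tilde p$ be its tensor Bernstein polynomial of order $G$ in each coordinate. The derivatives of $\tilde p$ are binomial averages of difference quotients of $p$. Hence its second derivatives are bounded by $K$, and $p-\tilde p$ and its gradient are bounded by $C/\sqrt G$. Define

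$$k(b)=\tilde p(b)+(p-\tilde p)(b_0)+(b-b_0)'\nabla(p-\tilde p)(b_0).$$

Fix $G$ large enough that $|k-p|\le1/K$, so that $k\ge0$. The difference $k-p$ and its gradient vanish at $b_0$. Since $p\ge1/K$, Taylor's theorem gives $k(b)\le p(b)e^{C|b-b_0|^2}$.

Bernstein polynomials reproduce affine functions. Thus $\int(p-\tilde p)\,d\nu_j$ vanishes identically in $b$, and so does $\int Y_t(p-\tilde p)\,d\nu_j$ when $W_j=Y_t$. Differentiating under the integral, I obtain $\int k\,d\nu_j=1$ and, in the latter case, $\int Y_tk\,d\nu_j=R_t'b$.

For complex $z$ in the stated region, $|k(z)-p(b_0)|\le C|z-b_0|$ and $\int k(z)\,d\nu_j=1$. By Cauchy–Schwarz,

$$\Big(\int|k(z)|\,d\nu_j\Big)^2\le1+\int\frac{|k(z)-p(b_0)|^2}{p(b_0)}\,d\nu_j\le1+C|z-b_0|^2.$$

Let $M_z^{b_0}$ be the product of the $J$ kernels $k_j(z)\nu_j$. Integrating from the last factor to the first proves admissibility and the second bound in (11). The first bound holds factor by factor.

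*Step 2: gluing.* Let $n_0=\lceil2C_0T\rceil$. For $j\in\{0,\dots,n_0\}^d$, put

$$\beta_j(z)=\prod_{l=1}^d\binom{n_0}{j_l}z_l^{j_l}(1-z_l)^{n_0-j_l},\qquad M_z=\sum_j\beta_j(z)M_z^{j/n_0}.$$

For $b\in\mathcal B$ the weights are nonnegative and sum to one. This gives admissibility, (ii) and (iv).

If $X$ is binomial with parameters $(n_0,b_l)$, Hoeffding's inequality gives $E\exp\{n_0(X/n_0-b_l)^2\}\le3$. Consequently

$$\sum_j\beta_j(b)e^{2C_0T|b-j/n_0|^2}\le3^d.\tag{12}$$

Together with (11), this proves (i).

*Step 3: lower degree.* Let $z_l=\{1+\cos(\phi_l+i\tau_l)\}/2$ with $|\tau_l|\le\tau\le1$. Then $|z_l|+|1-z_l|=\cosh\tau_l$. Put

$$b_l=\frac{|z_l|}{\cosh\tau_l}=\frac12\Big(1+\frac{\cos\phi_l}{\cosh\tau_l}\Big).$$

It follows that $b\in\mathcal B$, $|z-b|\le C\tau$ and $|\beta_j(z)|\le\beta_j(b)e^{dn_0\tau^2/2}$. By (11) and (12), $\|M_z\|_{TV}\le Ce^{C_1T\tau^2}$. Enlarge $C_1$ so that $M_z$ has degree at most $C_1T$.

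At $\tau=0$, $M_z$ is a trigonometric polynomial in $\phi$ that is even in each coordinate. Shifting the contour in each variable bounds the norm of its Fourier coefficient at $k\in\mathbb Z^d$ by $C\exp(C_1T\tau^2-\tau|k|_1)$.

For $n\le C_1T$, take $\tau=n/(2C_1T)$ and delete the coefficients with $|k|_1>n$. There are at most $CT^d$ of them, and each has norm at most $C\exp\{-n^2/(4C_1T)\}$. What remains is a polynomial in $b$ of degree at most $n$. For $n>C_1T$ nothing needs to be deleted. This proves (iii). $\square$

**Proof of Theorem 2.** (a) Let $\hat b$ be the center of $\mathcal C$. Applying Theorem 1 to both $\mu$ and $\mu_0$ gives, for every unit vector $v$,

$$\Big|\int\{v'(b-\hat b)\}^k\,d(\mu-\mu_0)\Big|\le C\Lambda^ke^{-cT}.$$

By polarization, a monomial of degree $k$ is $1/k!$ times a signed average of $k$th powers of linear forms of norm at most $k$. Since $k^k/k!\le3^k$, the same bound holds for each monomial in $b-\hat b$, with $3\Lambda$ in place of $\Lambda$.

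Let $\ell_1,\ell_2,\dots$ be the orthonormal tensor Legendre polynomials on $\mathcal C$ of total degree at most $n$, where $n\ge1$. Their number, their suprema on $\mathcal C$ and the sums of their absolute coefficients are each at most $C^n$. So

$$h=\mathbf 1_{\mathcal C}\sum_j\ell_j\int\ell_j\,d(\mu_0-\mu)$$

satisfies $\sup|h|\le C^ne^{-cT}$. This is at most $e^{-cT/2}$ for $n\le c'T$ with $c'$ small. If $c'T<1$, the claim is trivial.

The signed measure $\mu+h\,db$ has the same moments as $\mu_0$ through degree $n$. Let $\delta=\min(1,Ke^{-cT/2})$ and

$$\mu'=(1-\delta)(\mu+h\,db)+\delta\mu_0.$$

Assumption 3 makes $\mu'$ nonnegative. Thus $\mu'\in\mathcal M_n$ and $\|\mu'-\mu\|_{TV}\le Ce^{-cT/2}$.

(b) For $\mu\in\mathcal M_n$, define

$$Q_\mu(db,dw)=\mu_0(db)P_b(dw)+\kappa(\mu-\mu_0)(db)M_b(dw).\tag{13}$$

By Lemma 1(i) and (iv), $Q_\mu\ge0$. Both $P_b$ and $M_b$ are admissible at $b$. So $Q_\mu$ is a structure, with coefficient law $(1-\kappa)\mu_0+\kappa\mu$.

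Its law of $W$ differs from the true law by $\kappa\int M_b\,d(\mu-\mu_0)$. By Lemma 1(ii) and (iii),

$$\Big\|\int M_b\,d(\mu-\mu_0)\Big\|_{TV}\le CT^de^{-cn^2/T},\quad\text{and the left side is zero if }n\ge CT.\tag{14}$$

This proves (b), and (5) follows.

If $|\mu-\mu_0|\le\mu_0$, then Lemma 1(i) alone gives $1/2\le dQ_\mu/dP\le3/2$. In that case nonnegativity of $M_b$ is not needed. $\square$

The remaining lower bounds use moment matching, a device familiar from Lepski, Nemirovski and Spokoiny (1999).

**Lemma A.2.** *Suppose that Assumption 3 holds. Fix $\theta_0\in v'\mathcal C$, $s\ge0$ and $\delta_0>0$. For every $n\ge1$ there is $\mu\in\mathcal M_n$ such that $|\mu-\mu_0|\le\mu_0$ and*

$$|\mu(v'b\le\theta_0)-F(\theta_0)|\ge cn^{-(s+1)}.$$

*The two laws of $\theta$ differ by a density whose Hölder norm of order $s$ (the supremum norm if $s=0$) is at most $\delta_0$.*

*Proof.* Let $q=\lceil s\rceil+2$, and let $\ell\ge n+2q+2$ be even. Define

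$$h(x)=(1-x^2)^q\sin(\ell\arccos x)\,\mathbf 1(|x|\le1).$$

By the orthogonality of Chebyshev polynomials of the second kind, $h$ integrates to zero against every polynomial of degree at most $n$. Two integrations by parts give

$$\int_{-1}^0h(x)\,dx=\int_{\pi/2}^{\pi}\sin^{2q+1}\phi\,\sin(\ell\phi)\,d\phi=\frac{(-1)^{\ell/2}}{\ell}+O(\ell^{-2}).$$

Choose $\ell\le Cn$ large enough that this has absolute value at least $1/(2\ell)$.

Each application of $d/dx=-(\sin\phi)^{-1}d/d\phi$ lowers the power of $\sin\phi$ by at most two and contributes a factor $O(\ell)$. Hence, for $j<q$, $h^{(j)}$ is continuous on $\mathbb R$ and bounded by $C\ell^j$. By interpolation, the Hölder norm of $h$ of order $s$ is at most $C\ell^s$.

Choose a cylinder inside $\mathcal C$ with axis parallel to $v$, on which $v'b$ ranges over $[\theta_0-\delta,\theta_0+\delta]$ for some $\delta>0$. On this cylinder, add to $\mu_0$ the density $c\ell^{-s}h((v'b-\theta_0)/\delta)$ with $c$ small. Integrating first along $v$ verifies all the claims. $\square$

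**Proof of Theorem 3.** (a) I use Selberg's polynomials (Montgomery, 1994, Chapter 1). For any arc of the circle and any $n\ge1$, there are trigonometric polynomials of degree at most $n$ lying below and above the indicator of the arc. The mean of each differs from that of the indicator by at most $1/(n+1)$.

Map the interval $v'\mathcal B$ affinely to $[-1,1]$ and substitute $\cos\phi$. The set $\{\theta\le\theta_0\}$ becomes a symmetric arc. Symmetrizing Selberg's polynomials gives algebraic polynomials $m_\pm$ of degree at most $n$ with

$$\int_{v'\mathcal B}(m_+-m_-)\,d\theta\le C/n.$$

Their Chebyshev coefficients are bounded, so $\|a_0^\pm\|\le C^n$. By Theorem 1 applied to $\mu_0$, the width of (6) is at most

$$E(m_+(\theta)-m_-(\theta))+2E\|a_T^+\|+2E\|a_T^-\|\le C/n+C^ne^{-cT}.$$

Take $n=\lfloor c'T\rfloor$ with $c'$ small. If this is zero, use $m_-=0$ and $m_+=1$.

(b) Apply Lemma A.2 with $s=0$ and $n=\lceil CT\rceil$. By (14), $Q_\mu$ is observationally equivalent to $P$. Its CDF at $\theta_0$ differs from $F(\theta_0)$ by at least $c/T$. Its density of $\theta$ is bounded, so its quantile also differs from $\theta_0$ by at least $c/T$.

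The upper bound for the CDF is part (a). Assumption 3 bounds the true density of $\theta$ away from zero near $\theta_0$. Since (a) is uniform in the threshold, it also gives the upper bound for the quantile. $\square$

**Proof of Theorem 4(a).**

*Step 1: the preliminary estimator.* Let $G=\sum_{t\le T/2}x_tx_t'$ and $S=\sum_{t\le T/2}x_tu_t$. Write $G$ as the sum of its conditional block means plus a martingale with bounded increments. Apply Assumption 2 and Markov's inequality to the first part, and Azuma's inequality to each entry of the second. This gives $\lambda_{\min}(G)\ge cT$ outside an event of probability at most $Ce^{-cT}$.

Least squares gives $(\hat b-B)'G(\hat b-B)\le2S'(\hat b-B)$. So $|\hat b-B|\le C|S|/T$ outside that event, and $|\hat b-B|\le\Delta$ always. By Assumption 5(i), the coordinates of $S/\sqrt T$ are uniformly sub-Gaussian. Therefore

$$E\exp(cT|\hat b-B|^2)\le C.\tag{15}$$

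Fix $\Lambda$ as in Lemma A.1, and large enough that $Ee^{4Tg}\le C$.

*Step 2: variance.* Put

$$\hat\theta=v'\hat b,\qquad\Gamma=(1+\omega|\hat\theta-\theta_0|)^{-1},\qquad\Omega=e^{2\Lambda\omega\sqrt\eta}=e^{2\Lambda\alpha\eta T}.$$

Fourier inversion and one integration by parts give $|\mathcal K^{(j)}(x)|\le C(j+1)/(1+|x|)$. Thus $m$ is entire, and $|m_j|\le C\Gamma(2\omega\sqrt\eta)^j/j!$ for $j\ge1$. It follows that $\|a_{T/2}\|\le C\Omega\Gamma$.

The event that $|\theta-\theta_0|\le2T^{-1/4}$ or $|\hat\theta-\theta|>T^{-1/4}$ has probability at most $CT^{-1/4}$. Take $A\ge1$, so that $\omega\ge\alpha\sqrt T$. Outside that event, $\Gamma\le CT^{-1/4}$ and $|m(\hat\theta)-\mathbf 1(\theta\le\theta_0)|\le C\Gamma$. Since $f_{T/2}=m(\hat\theta)$ and $m$ is bounded, (9) and Cauchy–Schwarz give

$$E\{f_T-\mathbf 1(\theta\le\theta_0)\}^2\le C\Omega^2T^{-1/8}.\tag{16}$$

*Step 3: bias.* Let $\mathcal E=\{|B-\hat b|\le\Lambda\sqrt\eta/2\}$. This event is determined by $(B,H_{T/2+1})$. Multiply (4) by its indicator and take expectations. By (8),

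$$|E\,\mathbf 1_{\mathcal E}(f_T-m(\theta))|\le E\|a_T\|\le C\Omega e^{-c\eta T}.$$

By (15), $P(\mathcal E^c)\le Ce^{-c\eta T}$. Cauchy–Schwarz and (16) then bound the contribution of $\mathcal E^c$. Hence

$$|Ef_T-Em(\theta)|\le C\Omega e^{-c_2\eta T},$$

where $c_2$ does not depend on $A$ or $\alpha$.

Next, $Em(\theta)=\int\mathcal K(x)F(\theta_0-x/\omega)\,dx$. The kernel has integral one and all its moments of positive order vanish. Assumption 5(ii) therefore gives $|Em(\theta)-F(\theta_0)|\le C\omega^{-(s+1)}$.

*Step 4: tuning.* Take $A\ge\max(1,2/c_2)$. Then take $\alpha$ so small that $2\Lambda\alpha\le c_2/2$ and $4\Lambda\alpha A\le\epsilon$. With these choices $\Omega^2\le N^\epsilon$ and $\omega\ge\alpha n_*$, and

$$\Omega e^{-c_2\eta T}\le e^{-c_2T/2}+N^{-1}.$$

Independence across individuals gives

$$E(\hat F-F_N)^2\le C\big(n_*^{-2(s+1)}+N^{-2}+N^{\epsilon-1}T^{-1/8}\big).$$

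If $T\ge N^{16\epsilon}$, the last term is at most $N^{-1-\epsilon}$. Otherwise it is at most $T^{-2(s+1)}\le n_*^{-2(s+1)}$, because $32\epsilon(s+1)\le1-\epsilon$. $\square$

**Proof of Theorem 4(b).** For $Q\in\mathcal U$, the conditional expectation of a nonnegative variable is between one third and three times its value under $P$. By Jensen's inequality, Assumptions 2 and 5(i) hold on $\mathcal U$ with common constants. So part (a) is uniform.

For the lower bound, it suffices by the two-point testing argument to find $Q\in\mathcal U$ with two properties. Its CDF at $\theta_0$ must have the stated separation from $F(\theta_0)$, and the two laws of the sample must differ by at most one in $\|\cdot\|_{TV}$. Throughout, take $\delta_0$ in Lemma A.2 small enough to preserve Assumption 5(ii) with constant $2K$.

First take $\mu$ from Lemma A.2 with $n=1$, and set

$$Q(db,dw)=\{\mu_0+(\mu-\mu_0)/(2\sqrt N)\}(db)\,P_b(dw).$$

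The chi-squared divergence between the sample laws is at most $(1+1/(4N))^N-1<1$. The separation is at least $cN^{-1/2}$. If $T>N$, then $n_*\ge\sqrt N$ and the proof is complete.

If $T\le N$, also take $\mu$ from Lemma A.2 with $n=\lceil C_2n_*\rceil$, and use $Q_\mu$ from (13). For large $C_2$, (14) shows that the laws of $W$ coincide when $n_*=T$. Otherwise they differ by at most $CN^{d-cC_2^2}\le1/N$. So the sample laws differ by at most one, and the separation is at least $cn_*^{-(s+1)}$. The larger of the two separations gives the result. $\square$

**Proof of Proposition 1.**

*Step 1: the upper-bound assumptions.* Given $(B,H_t)$, the error is a scale mixture of centered normals with bounded scale. This gives Assumptions 1 and 5(i).

Take $L=2$. For any constant $D$, on the event $|Y_{2k-2}|\le D$ the conditional density of $Y_{2k-1}$ is bounded below on $[-1,1]$. On that event, therefore, $\lambda_k\ge\lambda(D)>0$.

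Given $(B,\sigma,Y_0)$, the outcomes are Gaussian with a covariance matrix of uniformly bounded operator norm. Their means are at most $C+\bar\rho^t|Y_0|$ in absolute value, where $\bar\rho=\max_{\mathcal B_0}|\rho|$. So $E\exp(c\sum_kY_{2k-2}^2)\le C^n$ over any $n$ consecutive blocks. For large $D$, the probability that $|Y_{2k-2}|>D$ in more than half of them is at most $e^{-n}$. Thus

$$E\exp\Big(-\sum_k\lambda_k\Big)\le e^{-n}+e^{-n\lambda(D)/2},$$

which gives Assumption 2.

*Step 2: truncating the shocks.* It remains to construct admissible, possibly signed, local families satisfying (11) on $\mathcal B_0$. Steps 2 and 3 of the proof of Lemma 1 then give its parts (i)–(iii) on $\mathcal B_0$. The lower bounds use only those parts when $\mu\le2\mu_0$.

I use the two-point decomposition from Skorokhod embedding. Let $\chi$ be the law of $\zeta^2$ for standard normal $\zeta$. Draw a pair $S^-<1<S^+$ from the probability law

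$$\frac{(s^+-s^-)\,\chi(ds^-)\chi(ds^+)}{E(\zeta^2-1)_+},\qquad s^-<1<s^+.$$

Given the pair, choose $\zeta^2\in\{S^-,S^+\}$ with mean one, and attach an independent symmetric sign. The resulting $\zeta$ is standard normal, and $E(S^+)^2<\infty$.

Do this independently in each period, and condition on $\sum_t(S_t^+)^2\le2T\,E(S^+)^2$. This event has probability at least $1/2$ and involves only the pairs. The resulting law $G_T$ of $(\zeta_1,\dots,\zeta_T)$ is thus at most twice the standard normal law. Under $G_T$,

$$\sum_t\zeta_t^4\le CT,\qquad E(\zeta_t\mid\zeta_1,\dots,\zeta_{t-1})=0,\qquad E(\zeta_t^2\mid\zeta_1,\dots,\zeta_{t-1})=1.\tag{17}$$

*Step 3: the local families.* By assumption, every conditional law of $(\sigma,Y_0)$ is at least $c\nu$ for some compactly supported probability measure $\nu$. Fix $(\sigma,Y_0)$ in its support and $b_0\in\mathcal B_0$.

Generate $Y_t=R_t'b_0+\sigma\zeta_t$ under $G_T$, where $R_t=(1,Y_{t-1})'$. Multiply this law by

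$$\prod_{t=1}^T(1+\delta_t\zeta_t),\qquad\delta_t=R_t'(z-b_0)/\sigma.$$

The result is a polynomial in $z$ of degree at most $T$. By (17), each factor has conditional mean one, and $(\zeta_t-\delta_t)(1+\delta_t\zeta_t)$ has conditional mean zero. So the measure is admissible at every real $z$.

Since $\bar\rho<1$, Young's convolution inequality and (17) give $\sum_t|R_t|^4\le CT$. Hence $\sum_t|R_t|^2(1+\zeta_t^2)\le CT$. Every complex $u$ satisfies $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$. Therefore

$$\prod_t|1+\delta_t\zeta_t|\le e^{CT|z-b_0|^2}\prod_t\exp\Big\{(\operatorname{Re}\delta_t)\zeta_t-\tfrac12(\operatorname{Re}\delta_t)^2\Big\}.$$

The last product is the Gaussian likelihood ratio of coefficient $\operatorname{Re}z$ to coefficient $b_0$. So the variation of the constructed measure is at most $2e^{CT|z-b_0|^2}$ times the Gaussian autoregressive law at $\operatorname{Re}z$. Integrating over $\nu$ gives both bounds in (11). $\square$

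## References

Arellano, M., and S. Bond (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. *Review of Economic Studies* 58.

Arellano, M., and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies* 79.

Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

Botosaru, I., and J. L. Powell (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics* 226.

Chernozhukov, V., I. Fernández-Val, J. Hahn, and W. Newey (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Davezies, L., X. D'Haultfœuille, and L. Laage (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

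Deshpande, Y., L. Mackey, V. Syrgkanis, and M. Taddy (2018). Accurate inference for adaptive linear models. *ICML*.

Dobronyi, C., J. Gu, and K. Kim (2021). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.

Guo, L. (1994). Stability of recursive stochastic tracking algorithms. *SIAM Journal on Control and Optimization* 32.

Jochmans, K., and M. Weidner (2024). Inference on a distribution from noisy draws. *Econometric Theory* 40. arXiv:1803.04991.

Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Montgomery, H. L. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

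Okui, R., and T. Yanagi (2019). Panel data analysis with heterogeneous dynamics. *Journal of Econometrics* 212.

Pesaran, M. H., and L. Yang (2024). Heterogeneous autoregressions in short T panel data models. arXiv:2306.05299.

Song, M., S. Lee, and S. Ng (2026). Empirical Bayes estimation in heterogeneous coefficient panel models. arXiv:2601.07059.

Tang, X., and P. Yu (2026). Estimation of random-coefficient dynamic panel data models with a fixed T. arXiv:2608.23988.

Tian, K., W. Kong, and G. Valiant (2017). Learning populations of parameters. *NeurIPS*.

Vinayak, R. K., W. Kong, G. Valiant, and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
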